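# Minimax Limits of Memoryless Storage Control under Uncertainty: A Threshold in Meter Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a storage can be operated by a distribution-free, memoryless controller, that is, by a fixed and possibly randomized rule applied to the current disturbance and the metered storage level. We consider a storage without dissipation, with capacity $S$ and symmetric ramping limit $U$. The costs are i.i.d. and convex, their subgradients lie in a known interval of length $D$, and the criterion is the long-run average cost. The Online Modified Greedy (OMG) algorithm of Qin, Chow, Yang and Rajagopal has sub-optimality at most $(1+o(1))DU/(2N)$ as $N=S/U\to\infty$. We show that the number $M$ of meter levels decides whether this can be improved. If $N\ll M\ll N^2$, the OMG bound is asymptotically minimax, including its constant. A worst-case sub-optimality of $o(DU/N)$ is attainable if and only if $M/N^2\to\infty$. Over the instances whose dual function has a peak of at least a small fixed sharpness, the minimax sub-optimality is $\Theta(DU/\sqrt M)$ for $N^2\le M\le e^{o(N)}$. The improved controllers keep what they learn in the last digits of the storage level, and they require noiseless metering and actuation.

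## I. Introduction

The operator of an energy storage rarely knows the distribution of future prices and net demand. Control rules that use only the present disturbance and the state of charge are therefore attractive. Qin, Chow, Yang and Rajagopal [1] give such a rule, the OMG algorithm, building on Lyapunov optimization [2], [3]. Without dissipation and with i.i.d. disturbances, its average cost exceeds the optimal cost $J^\star$ by at most

$$\frac{DU^2}{2(S-2U)}.\tag{1}$$

Here $J^\star$ is the cost of the best policy that knows the distribution. It is not shown in [1] whether another rule with the same information can do better.

Two lines of work bear on this question. The first proves lower bounds. The buffer tradeoffs of Berry and Gallager [4] and Neely [5] are measured against a system with unlimited buffering. They also bind policies that know the statistics, so they do not bound the distance to $J^\star$. Recent regret bounds for storage concern adversarial inputs [6], or known price distributions and a hindsight benchmark [7]. Kutay, Eryilmaz and Shroff [8] bound the loss of finite-memory controllers in partially observed decision processes. Imperfect knowledge of the state of charge is studied for given statistical models in [9].

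The second line improves Lyapunov methods by learning a Lagrange multiplier. Huang and Neely [10] and Huang, Liu and Hao [11] obtain much better tradeoffs for queueing networks under regularity conditions on the dual function. Their algorithms maintain auxiliary variables, so they are not memoryless.

This paper determines when (1) can be improved within the memoryless class. Its contributions are as follows. First, we prove a lower bound relative to $J^\star$ for all memoryless controllers with an $M$-level meter, without assuming monotonicity, continuity or greediness. It matches (1), constant included, when $M=o(N^2)$. Second, when $M/N^2\to\infty$, we construct a memoryless controller that beats (1) by an unbounded factor, uniformly over all i.i.d. instances. Third, we find the exact order $M^{-1/2}$ on a class of instances with a sharp dual peak. We are not aware of an earlier result of any of these three kinds.

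Several of our ingredients are borrowed. Using the physical state to carry a signal goes back to Witsenhausen [12]. Learning through rare random transitions of a finite automaton is due to Hellman and Cover [13]. Shifting the price by a learned multiplier, and exponential attraction to that multiplier, are ideas from [10]. The differential equation in Appendix D is of the kind used in drift rate control [14]. Our own steps are the counting and potential argument of Appendix C and the uniform construction of Appendix D.

Section II formulates the problem. Section III gives the algorithm and states the results. Section IV describes the hard instances, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Storage Model and Cost Functions

We use the model of [1] with storage efficiency $\lambda=1$ and $U^{\max}=-U^{\min}=U$. Any controllable inflow is minimized out of the stage cost. Conversion losses are allowed as long as the cost remains convex in the storage operation.

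Measure energy in units of $U$ and cost in units of $DU$. The storage then obeys

$$s_{t+1}=s_t+u_t,\qquad s_t\in[0,N],\qquad u_t\in[-1,1].$$

The long-run average of $u_t$ is zero, so subtracting a fixed linear function from the cost does not change sub-optimality. This leads to the following normalization.

**Assumption 1.** The stage costs $g_t:[-1,1]\to\mathbb R$ are i.i.d. convex functions with $g_t(0)=0$ and all chord slopes in $[0,1]$. The function $g_t$ is revealed before $u_t$ is chosen. The initial level is arbitrary, and $N\ge32$.

An *instance* is a distribution of $g_t$. The cost of a policy is

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,g_t(u_t).$$

We let $J^\star$ be the infimum of $J$ over all feasible causal policies. These may use the distribution, the exact storage level and the whole history. In our units, (1) equals $1/(2(N-2))$.

### B. Memoryless Controllers

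**Definition 1.** A *memoryless controller with an $M$-level meter* consists of a partition of $[0,N]$ into at most $M$ intervals, called cells, and a time-invariant rule that draws a feasible $u_t$ given the cell of $s_t$ and the function $g_t$. Both may depend on $N$ and $M$, but not on the instance.

The *minimax sub-optimality* is

$$\mathcal G(N,M)=\inf_{\text{controllers}}\ \sup_{\text{instances}}\ (J-J^\star).$$

### C. Dual Prices

For a price $\theta\in\mathbb R$, let $w(\theta)$ be the smallest minimizer of $g(u)-\theta u$ on $[-1,1]$. Define

$$q(\theta)=\mathbb E\min_{|u|\le1}\,[g(u)-\theta u],\qquad J^\circ=\max_\theta q(\theta),$$

$$\Delta(\theta)=J^\circ-q(\theta),\qquad F(\theta)=\mathbb E\,w(\theta).$$

The operation $w(\theta)$ is nondecreasing in $\theta$. It equals $1$ for $\theta>1$ and $-1$ for $\theta<0$. The function $\Delta$ is convex and has subgradient $F(\theta)$ at $\theta$. Hence $\Delta$ has a zero $\theta^\star\in[0,1]$, and

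$$\operatorname{dist}(\theta,[0,1])\le\Delta(\theta)\le(\theta-\theta^\star)F(\theta).\tag{2}$$

Since $u_t$ averages to zero under every feasible policy, $J^\circ\le J^\star$.

**Definition 2.** For $a\in(0,1]$, an instance is *$a$-sharp* if $\Delta(\theta)\ge a|\theta-\theta^\star|$ for all $\theta$. We write $\mathcal G_a(N,M)$ for the minimax sub-optimality over $a$-sharp instances.

This is the locally polyhedral condition of [10].

**Example 1 (Arbitrage).** If $g(u)=pu$, then $q(\theta)=-\mathbb E|p-\theta|$ and $\theta^\star$ is a median price. If $p$ takes finitely many values and has a unique median, the instance is $a$-sharp for some $a>0$.

## III. The Tagged Modified Greedy Algorithm

### A. Algorithm

Let $M\ge N+1$ and $r=N/(M-1)$. Our controllers use the uniform meter with reading $\hat s=r\lfloor s/r\rfloor$.

A *price map* is a continuous, decreasing, piecewise linear function $\theta:[0,N]\to[-4,4]$ that exceeds $1$ on $[0,2)$ and is negative on $(N-2,N]$. For one admissible choice of its parameters, OMG applied to the reading is

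$$u_t=w(\theta(\hat s_t)),\qquad \theta(s)=\frac{N-2-s}{N-4}.$$

Appendix A shows that this rule satisfies

$$J-J^\circ\le\frac{1+2r}{2(N-4)}.\tag{3}$$

The tagged modified greedy (TMG) algorithm uses several price maps. It records which one is in use in the last digits of the reading.

**Input Data.** The algorithm needs the storage parameters, the subgradient bounds and $M$.

**Offline Phase.** Choose a number of modes $L$ with $h:=Lr\le1$, a price map $\theta_m$ for each mode $m\in\{1,\dots,L\}$, and a randomized rule for changing modes. Appendices B and D give the two designs that we use.

**Online Phase.** In each period, do the following.

1. Recover the mode $m_t\equiv\lfloor s_t/r\rfloor\pmod L$ from the reading.
2. Compute the intended operation $w_t=w(\theta_{m_t}(\hat s_t))$.
3. Draw the next mode $m'$, given the reading and $g_t$.
4. Apply a multiple $u_t\in[-1,1]$ of $r$ such that $|u_t-w_t|\le h$ and $\lfloor s_t/r\rfloor+u_t/r\equiv m'\pmod L$.

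The operations that satisfy the congruence form a progression of step $h$, so Step 4 is possible. If $s_t<1$, then $w_t=1$ and $u_t\ge0$. If $s_t>N-1$, then $w_t=-1$ and $u_t\le0$. Thus TMG is feasible, and it is memoryless in the sense of Definition 1.

### B. Analysis of the Algorithm Performance

Assumption 1 is in force throughout. Our main result is the following.

**Theorem 1 (Minimax Sub-Optimality).** *Let $N\to\infty$, with $M$ depending on $N$.*

1. *If $M/N\to\infty$ and $M/N^2\to0$, then $\mathcal G(N,M)=(1+o(1))/(2N)$, and OMG attains this value.*
2. *$\mathcal G(N,M)=o(1/N)$ if and only if $M/N^2\to\infty$.*
3. *Fix $a\in(0,2^{-23}]$. If $M\ge N^2$ and $\log M=o(N)$, then $\mathcal G_a(N,M)=\Theta(M^{-1/2})$.*

It follows from three bounds.

**Theorem 2 (Lower Bound).** *Let $0<\varepsilon<1/8$ and $N\ge\varepsilon^{-5}$. For every memoryless controller with an $M$-level meter, there is an $(\varepsilon^5/8)$-sharp instance on which*

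$$J-J^\star\ \ge\ \frac{1-8\varepsilon}{2N+3\sqrt M/\varepsilon}-6Ne^{-\varepsilon^5N/256}.$$

**Theorem 3 (Performance on All Instances).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If $N\ge C_\varepsilon$ and $M\ge C_\varepsilon N^2$, then one TMG controller satisfies $J-J^\star\le\varepsilon/N$ on every instance.*

**Theorem 4 (Performance on Sharp Instances).** *If $M\ge N^2$, then one TMG controller satisfies, for every $a\in(0,1]$ and every $a$-sharp instance,*

$$J-J^\star\le J-J^\circ\le\frac{22}{\sqrt M}+6Ne^{-aN/32}.$$

*Proof of Theorem 1.* Part 1 follows from (3) and Theorem 2 with $\varepsilon$ arbitrarily small. For $\varepsilon=1/16$, Theorem 2 gives a $2^{-23}$-sharp instance with sub-optimality at least $1/(4N+96\sqrt M)-e^{-\Omega(N)}$. This is $\Omega(1/N)$ along any subsequence with $M=O(N^2)$, which together with Theorem 3 proves Part 2. Together with Theorem 4 it proves Part 3. ∎

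**Remark 1 (Origin of the Threshold).** With $L$ modes, each price map can be $L$ times flatter than that of OMG. This reduces the loss to order $1/(LN)$. Rewriting the tag in every period costs order $Lr\approx LN/M$. The two terms balance at $L\approx\sqrt M/N$, which is large exactly when $M\gg N^2$. In physical units, the critical meter resolution is $U^2/S$.

**Remark 2 (Scope).** The results describe limits and are not practical designs. The constants are not optimized, $C_\varepsilon$ is very large, and mode changes are so rare that transients are long. The upper bounds require exact metering and actuation.

## IV. Hard Instances

The instances behind Theorem 2 use only the cost $p(u-\delta)^+$, up to an additive constant. This is the cost given in [1] for storage co-located with stochastic generation. Taking $\delta=-1$ gives the linear cost $pu$.

Fix $\varepsilon$, $N$ and $M$ as in Theorem 2, and set

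$$Q=2N+\frac{3\sqrt M}{\varepsilon},\qquad \eta=\frac{2}{\varepsilon^4Q}\le\varepsilon,\qquad a=\frac{\varepsilon^5}{8}.$$

Take all the points $c_j=\varepsilon+2j\eta/(1-\varepsilon)$, $j=0,1,\dots$, that lie in $[\varepsilon,1-\varepsilon]$. There are at least $(1-2\varepsilon)(1-\varepsilon)/(2\eta)$ of them.

In instance $j$, each period has one of four types. The last column gives a reference operation $\xi$, used only in the analysis.

| Type | Probability | Cost | $\xi$ |
|---|---|---|---|
| Balancing | $\varepsilon$ | $(u-\delta)^+$, with $\delta$ of density $(1-\lvert\delta\rvert)^+$ | $\delta$ |
| Probe | $\varepsilon^2$ | $pu$, with $p=c_j\pm\eta\zeta$ clipped to $[0,1]$ | $\operatorname{sign}(c_j-p)$ |
| Tie | $a$ | $c_ju$ | an independent fair sign |
| Extreme | $1-\varepsilon-\varepsilon^2-a$ | $pu$, with $p$ uniform on $\{0,1\}$ | $1-2p$ |

In a probe, the sign is fair and $\zeta$ is independent of it, with density $\zeta^{-2}$ on $[1,\infty)$.

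Probes make each meter cell suitable for at most one instance, so some instance is served by few cells of small total length. Extreme prices push the storage level away from those cells. Balancing periods make it costly to hop between scattered narrow cells. Ties make the instance sharp, so that an informed policy loses almost nothing.

## V. Conclusion

For storage without dissipation under i.i.d. convex costs, OMG is asymptotically minimax among memoryless controllers when $N\ll M\ll N^2$. Its guarantee can be improved by an unbounded factor exactly when $M\gg N^2$.

The following questions remain open. i) For $M\gg N^2$, we know the order of the minimax sub-optimality only on sharp instances. ii) We do not know the limit of $N\mathcal G(N,M)$ when $M/N^2$ tends to a positive constant. iii) Dissipation and metering noise both disturb the tag, and we have not analyzed their effect on the threshold.

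## Appendix A: Preliminaries

Fix a policy and an instance, and choose horizons $T_i\to\infty$ along which the average cost tends to $J$. For a bounded process $X_t$, let $\langle X\rangle$ be a fixed Banach limit of $T_i^{-1}\sum_{t\le T_i}\mathbb EX_t$. This average is linear and monotone, and $\langle g_t(u_t)\rangle=J$. For every bounded process $Z_t$,

$$\langle Z_{t+1}-Z_t\rangle=0.\tag{4}$$

In particular, the average flow into any set of modes equals the flow out of it. Below, $\mathbb E$ refers to one period with the current level $s$ fixed.

**Lemma 1 (One-Step Bounds).** *Let $\theta$ be a price map and $V(s)=-\int_0^s\theta$. Put $\hat\theta=\theta(\hat s)$ and $w=w(\hat\theta)$. Let $\kappa$ be the largest value of $|\theta'|$ on $[\hat s-1,\hat s+2]\cap[0,N]$, and let $R=\kappa(w^2/2+r)$. Then*

$$V(s+w)-V(s)\le-\hat\theta w+R,\tag{5}$$

$$\mathbb E[g(w)+V(s+w)-V(s)]\le J^\circ-\Delta(\hat\theta)+\mathbb ER.\tag{6}$$

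*Proof.* For $z$ between $s$ and $s+w$, we have $|\theta(z)-\hat\theta|\le\kappa(|z-s|+r)$. Integration gives (5). Then (6) follows from $\mathbb E[g(w)-\hat\theta w]=q(\hat\theta)$. ∎

Averaging (6) with $\kappa=1/(N-4)$ proves (3). Letting $r\to0$ in (3) shows that

$$0\le N(J^\star-J^\circ)\le1.\tag{7}$$

Under TMG, replacing $w$ by the applied operation $u$ changes the left side of (6) by at most $5h$.

## Appendix B: Proof of Theorem 4

Take $L=\lceil\sqrt M/N\rceil$ and $\rho=N^{-3}$. Then $r\le2/N$ and $h\le4/\sqrt M\le4/N$. With $x=s/N$, define

$$\theta_m(s)=\frac{m+\frac12-2x}{L}+16\left[\left(\tfrac18-x\right)^+-\left(x-\tfrac78\right)^+\right].$$

These are price maps, with $\theta_m(N/4)=m/L$ and $\theta_m(3N/4)=(m-1)/L$.

Call a reading *low* if $\hat s\le N/8+1$, and *high* if $\hat s\ge7N/8-2$. At a low reading, a mode $m<L$ increases by one with probability $\rho$. At a high reading, a mode $m>1$ decreases by one with probability $\rho$. There are no other mode changes.

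Let $X=\langle\mathbf 1\{\text{low or high}\}\rangle$. At readings that are neither low nor high, $R\le2/(LN)$. At all readings, $R\le2/(LN)+1/2$. A mode change alters $V_m(s)$ by at most $N$, and changes occur at rate at most $\rho X$. Applying (4) to $V_{m_t}(s_t)$ and using (6),

$$J-J^\circ\le\frac2{LN}+5h+\left(\tfrac12+\rho N\right)X\le\frac{22}{\sqrt M}+X.\tag{8}$$

It remains to bound $X$. If $aN<16$, the theorem is trivial because $J-J^\circ\le2$. Assume $aN\ge16$ and set $\alpha=a/4$. Then $\alpha N\ge4$ and $h\le\alpha$.

Choose $m^\star$ with $\theta^\star\in[(m^\star-1)/L,\,m^\star/L]$, and put

$$X_-=\langle\mathbf 1\{m_t\ge m^\star,\text{ low}\}\rangle,\qquad X_+=\langle\mathbf 1\{m_t\le m^\star,\text{ high}\}\rangle.$$

By flow balance, low readings in mode $m$ are exactly as frequent as high readings in mode $m+1$. Hence $X\le2(X_-+X_+)$.

Let $b=N/8+2$ and $d=N/8-4$. Define

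$$\Psi(s)=\begin{cases}1+\alpha(b-s),&s<b,\\ e^{\alpha(b-s)},&s\ge b.\end{cases}$$

Then $0\le\Psi\le\alpha N/2$ on $[0,N]$. Also $\Psi''\le\alpha|\Psi'|$, and $|\Psi'|$ changes by a factor of at most $e^\alpha\le2$ over a unit distance. Therefore

$$\Psi(s+u)-\Psi(s)\le|\Psi'(s)|\,(\alpha-u)\qquad\text{for }|u|\le1.$$

Suppose $m_t\ge m^\star$. If $s\le b+d=N/4-2$, then $\hat\theta>\theta^\star$, so (2) gives $\mathbb Eu\ge a-h\ge2\alpha$. The drift of $\Psi$ is then nonpositive, and at a low reading it is at most $-\alpha^2$. If $s>b+d$, the drift is at most $2\alpha e^{-\alpha d}$. Applying (4) to $\mathbf 1\{m_t\ge m^\star\}\Psi(s_t)$ yields

$$\alpha^2X_-\le2\alpha e^{-\alpha d}+\tfrac12\alpha N\rho X,\qquad\text{so}\qquad X_-\le\frac N2e^{-\alpha d}+\frac{X}{8N}.$$

The function $\Psi(N-s)$ gives the same bound for $X_+$. Thus $X\le2Ne^{-\alpha d}+X/(2N)$. Since $e^{-\alpha d}\le e^{1-aN/32}$, we get $X\le6Ne^{-aN/32}$. With (8), this proves the theorem. ∎

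Letting $M\to\infty$ shows that every $a$-sharp instance satisfies

$$J^\star-J^\circ\le6Ne^{-aN/32}.\tag{9}$$

## Appendix C: Proof of Theorem 2

Fix a controller and consider the instances of Section IV. In instance $j$, the operation $\xi$ minimizes $g(u)-c_ju$, and it has mean zero within each type. To bound $q(\theta)$, use the best operation on ties and $\xi$ on the other types. This gives

$$q(\theta)\le q(c_j)-a|\theta-c_j|.$$

So the instance is $a$-sharp with $\theta^\star=c_j$.

Define the loss

$$\ell=[g(u)-c_ju]-[g(\xi)-c_j\xi]\ge0.$$

Since $\langle u\rangle=0$, we have $\langle\ell\rangle=J-J^\circ$. Moreover,

$$\ell\ge\varepsilon|u-\xi|\ \text{ in balancing and extreme periods},\qquad \ell\ge\eta|u-\xi|\ \text{ in probes}.\tag{10}$$

Call a cell *tuned to $j$* if, in instance $j$, the controller's expected loss in that cell is less than $\varepsilon^3\eta/2$.

**Lemma 2 (Exclusive Tuning).** *Each cell is tuned to at most one instance.*

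*Proof.* Let $\bar u(p)$ be the mean operation in the cell when the cost is $pu$. It does not depend on the instance. In instance $j$, probes contribute the price density $\varepsilon^2\eta/(2(p-c_j)^2)$ at every $p\in(0,1)$ with $|p-c_j|>\eta$. The mean loss at such a price is $|p-c_j|\,|\bar u(p)-\xi|$.

Take $i<j$ and $d=c_j-c_i$. The interval $(c_i+\eta,\,c_j-\eta)$ has length at least $\varepsilon d$. On it, $\xi=-1$ in instance $i$ and $\xi=1$ in instance $j$, so the two values of $|\bar u(p)-\xi|$ sum to $2$. In each of the two instances, the density times the distance from $p$ to the center is at least $\varepsilon^2\eta/(2d)$. The two expected losses therefore sum to at least $\varepsilon^3\eta$. ∎

The law of $\xi$ is the same in every instance. It is a fair sign with probability $1-\varepsilon$, and has the triangular density otherwise. The next lemma constructs a potential for this random walk.

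**Lemma 3 (Potential Function).** *Let $A\subseteq[0,N]$ be a union of $k$ intervals, and let $b>0$. There is a function $\Phi=\Phi_2-\Phi_1$ on $\mathbb R$ such that*

$$\mathbb E\,\Phi(s+\xi)-\Phi(s)\ge\mathbf 1_A(s)\qquad\text{for all }s.$$

*Here $0\le\Phi_1\le1/\varepsilon$, the function $\Phi_1$ is $1/(\varepsilon b)$-Lipschitz, and $\Phi_2$ is $\Lambda$-Lipschitz with $\Lambda=(|A|+kb)/(1-\varepsilon)$.*

*Proof.* Let $f(s)=(1-\operatorname{dist}(s,A)/b)^+$, with $f=0$ if $A$ is empty. Then $\mathbf 1_A\le f\le1$, the function $f$ is $1/b$-Lipschitz, and $\int f\le|A|+kb$. Write

$$\mathsf P\varphi(s)=\tfrac12[\varphi(s+1)+\varphi(s-1)],\qquad \mathsf T\varphi(s)=\int(1-|s-y|)^+\varphi(y)\,dy.$$

Define

$$\Phi_1=\sum_{i\ge0}(1-\varepsilon)^i\mathsf P^if,\qquad \Phi_2(s)=\frac{\varepsilon}{1-\varepsilon}\int|s-y|\,\Phi_1(y)\,dy.$$

The integral converges because $\Phi_1$ has geometric tails. The bounds on $\Phi_1$ follow by summing the series. The bound on $\Phi_2$ follows from $\int\Phi_1=\varepsilon^{-1}\int f$.

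The identity $\tfrac12(|x+1|+|x-1|)-|x|=(1-|x|)^+$ gives $(1-\varepsilon)(\mathsf P\Phi_2-\Phi_2)=\varepsilon\mathsf T\Phi_1$. Convexity gives $\mathsf T\Phi_2\ge\Phi_2$. Hence

$$\mathbb E\Phi_2(s+\xi)-\Phi_2(s)\ge\varepsilon\mathsf T\Phi_1(s).$$

Since $\Phi_1-(1-\varepsilon)\mathsf P\Phi_1=f$, we also have

$$\mathbb E\Phi_1(s+\xi)-\Phi_1(s)=\varepsilon\mathsf T\Phi_1(s)-f(s).$$

Subtracting proves the lemma. ∎

*Proof of Theorem 2.* Let $A_j$ be the union of the $k_j$ cells tuned to $j$, and take $b=1/(\varepsilon\sqrt M)$. By Lemma 2,

$$\sum_j(|A_j|+k_jb)\le N+\sqrt M/\varepsilon.$$

Fix an instance $j$ with the smallest summand, and apply Lemma 3 to $A_j$. Then $\Phi_1$ is $\sqrt M$-Lipschitz, and

$$\Lambda\le\frac{2\eta\,(N+\sqrt M/\varepsilon)}{1-4\varepsilon}\le2\eta Q=\frac4{\varepsilon^4}.$$

We now compare the applied operation with $\xi$. For $\Phi_2$, use the Lipschitz bound in all periods. For $\Phi_1$, use the Lipschitz bound in balancing and extreme periods, and the bound $1/\varepsilon$ otherwise. By (10),

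$$|\Phi(s+u)-\Phi(s+\xi)|\le\left(\frac\Lambda\eta+\frac{\sqrt M}\varepsilon\right)\ell+\frac1\varepsilon\mathbf 1\{\text{probe or tie}\}+2\Lambda\,\mathbf 1\{\text{tie}\}.$$

The coefficient of $\ell$ is at most $Q/(1-4\varepsilon)$. The last two terms have total mean $(\varepsilon^2+a)/\varepsilon+2a\Lambda\le3\varepsilon$. Applying (4) to $\Phi(s_t)$ therefore gives

$$\langle\mathbf 1\{s_t\in A_j\}\rangle\le\frac{Q}{1-4\varepsilon}\langle\ell\rangle+3\varepsilon.$$

By the definition of tuning,

$$\langle\mathbf 1\{s_t\notin A_j\}\rangle\le\frac{2}{\varepsilon^3\eta}\langle\ell\rangle=\varepsilon Q\langle\ell\rangle.$$

Adding the two inequalities,

$$J-J^\circ=\langle\ell\rangle\ge\frac{(1-3\varepsilon)(1-4\varepsilon)}{(1+\varepsilon)Q}\ge\frac{1-8\varepsilon}{Q}.$$

Subtracting (9) with $a=\varepsilon^5/8$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

For general instances, $J^\star-J^\circ$ can itself be of order $1/N$, so a comparison with $J^\circ$ is not enough. We first build a family of rules, of size independent of $N$, that contains a nearly optimal rule for every instance. We then select among them using a bounded number of modes.

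Fix an integer $n\ge24$. Constants in $O(\cdot)$ depend only on $n$. The symbol $o(1)$ refers to the limit $N\to\infty$, $M/N^2\to\infty$ with $n$ fixed, uniformly over instances. We take $N$ and $M/N^2$ large, so that in particular $r\le2/N$. Put $\gamma=N(J^\star-J^\circ)$, which lies in $[0,1]$ by (7).

### A. A Finite Family of Rules

Divide $[-1,2]$ into *bands* of width $\mu=n^{-3}$. Consider the price maps from $[0,N]$ onto $[-1,2]$ that traverse each band linearly, over a length that is a positive multiple of $N/(3n^4)$. Their number depends only on $n$. Their slopes are at most $3n/N$, so the slope $\kappa$ in Lemma 1 involves only a band containing $\hat\theta$ and its two neighbors.

By rounding up, the family has the following property.

**(P)** If $z_i\ge0$ and $\sum_iz_i\le1-1/n$, then some map in the family gives each band $i$ a length of at least $z_iN$.

A *rule* is a map from this family together with an observable *score* $Y\in[0,4]$. The score is either

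$$Y=R\qquad\text{or}\qquad Y=g(w)-\varphi w-\min_{|u|\le1}[g(u)-\varphi u],$$

where $\varphi$ is an endpoint of a band. Every rule has a $4$-Lipschitz function $W$ such that

$$\mathbb E[g(w)+W(s+w)-W(s)]\le J^\circ+\mathbb EY\qquad\text{for all }s.\tag{11}$$

For the first score, take $W=V$ and use (6). For the second, take $W(s)=-\varphi s$ and use $q(\varphi)\le J^\circ$. Thus a small score certifies a small cost. The next lemma shows that some rule has a nearly optimal score.

**Lemma 4 (A Good Rule Exists).** *For every instance, there are a rule and a $4$-Lipschitz function $\widetilde W$ such that*

$$\mathbb E[Y+\widetilde W(s+w)-\widetilde W(s)]\le\frac{\gamma+11/n}{N}\qquad\text{for all }s.\tag{12}$$

*Proof.* Let $I=\{\theta:N\Delta(\theta)\le n\}$. This is an interval, and by (2) it lies in $[-n/N,\,1+n/N]$.

**Case 1: $|I|\le1/n$.** Let $I'$ be the union of the bands that meet $I$ and their neighbors, so that $|I'|\le2/n$. Apply (P) with $z_i=\mu/12$, increased by $\mu/(2|I'|)$ for the bands in $I'$. These numbers sum to $3/4$. The resulting map has $R\le12/N$ everywhere, and $R\le4/(nN)$ when $\hat\theta\in I$.

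Take $Y=R$ and $\widetilde W(s)=V(s)+\theta^\star s$. By (5) and (2), the left side of (12) is at most $2\mathbb ER-\Delta(\hat\theta)$. This is at most $8/(nN)$ if $\hat\theta\in I$, and at most $(24-n)/N\le0$ otherwise.

**Case 2: $|I|>1/n$.** Let $I^\circ=[\theta_-,\theta_+]$ be obtained by removing a length $\mu$ from each end of $I$. By convexity, $|F|\le n/(\mu N)$ on $I^\circ$. Hence $N\Delta$ is $O(1)$-Lipschitz there, and

$$\mathbb E[w(\theta_+)-w(\theta_-)]=O(1/N).\tag{13}$$

Put $\sigma^2=\mathbb E\,w(\theta_-)^2$. By (13) and monotonicity, $\mathbb E\,w(\theta)^2=\sigma^2+O(1/N)$ on $I^\circ$. For $y>0$, define

$$H(y)=\int_{I^\circ}\frac{\sigma^2\,d\theta}{2(y+N\Delta(\theta))}.$$

*Step 1: We show that $H(\gamma+1/n)\le1+2/N$.* Suppose not. Then $\sigma^2\ge1/n$. Consider the solution of

$$\psi'(s)=-\frac{2\,(\gamma+1/n+N\Delta(\psi(s)))}{\sigma^2N},\qquad\psi(-1)=\theta_+.$$

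It needs a distance $NH(\gamma+1/n)>N+2$ to reach $\theta_-$, so it stays in $I^\circ$ on $[-1,N+1]$. Moreover $\psi'=O(1/N)$, and $\psi'$ varies by $O(N^{-2})$ over a unit distance.

Let $\bar V(s)=-\int_0^s\psi$, which is convex. Fix $s\in[0,N]$, and put $\xi=w(\psi(s))$ and $\tilde\theta=\psi(s+\xi)$. For every $u\in[-1,1]$, convexity gives

$$g(u)+\bar V(s+u)\ge g(\xi)+\bar V(s+\xi)+[g(u)-g(\xi)-\tilde\theta(u-\xi)].$$

The bracket is smallest at $u=w(\tilde\theta)$. By the optimality of $\xi$ at the price $\psi(s)$, it is therefore at least

$$(\psi(s)-\tilde\theta)(w(\tilde\theta)-\xi)\ge-O(1/N)\,[w(\theta_+)-w(\theta_-)].$$

By (13), this lower bound has mean $-O(N^{-2})$. Next, Taylor expansion gives

$$\begin{aligned}\mathbb E[g(\xi)+\bar V(s+\xi)-\bar V(s)]&=q(\psi(s))+\tfrac12\sigma^2|\psi'(s)|+O(N^{-2})\\&=J^\circ+\frac{\gamma+1/n}N+O(N^{-2}).\end{aligned}$$

Applying (4) to $\bar V(s_t)$ shows that every feasible causal policy has $J\ge J^\star+1/(nN)-O(N^{-2})$. For large $N$, this contradicts the definition of $J^\star$.

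*Step 2: We gain slack.* Put $y=\gamma+9/n$. If $\sigma>0$, the Cauchy–Schwarz inequality gives

$$H^2\le\tfrac12\sigma^2|I^\circ|\,(-H')\le-H',$$

so $(1/H)'\ge1$. By Step 1 and $n\ge24$,

$$H(y)\le\frac1{1+8/n}+o(1)\le1-\frac6n+o(1).$$

This also holds if $\sigma=0$.

*Step 3: We choose the map.* Define $\omega$ on $[-1,2]$ by

$$\omega(\theta)=\begin{cases}(\sigma^2/2+c/N)/(y+N\Delta(\theta)),&\theta\in I^\circ,\\ n,&\theta\in I\setminus I^\circ,\\ 1/n,&\theta\notin I.\end{cases}$$

Here $c=O(1)$ is chosen so that, for all $\theta\in[-1,2]$,

$$\omega(\theta)\ge\frac{\tfrac12\mathbb E\,w(\theta)^2+r}{y+N\Delta(\theta)}.$$

The function $\omega$ takes values in $[0,n]$ and is unimodal on $I^\circ$. Its total variation is therefore at most $6n$.

Let $z_i$ be $\mu$ times the supremum of $\omega$ over band $i$ and its neighbors. Then

$$\sum_iz_i\le\int\omega+18\mu n\le H(y)+\frac3n+\frac{20}{n^2}+o(1)\le1-\frac1n.$$

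The map supplied by (P) has $\kappa\le1/(N\omega(\hat\theta))$. Hence $\mathbb ER\le y/N+\Delta(\hat\theta)$.

*Step 4: We choose the score.* One endpoint of $I$ is more than $1/(2n)$ away from $\theta^\star$. Choose a band endpoint $\varphi$ within $\mu$ of $\theta^\star$ in that direction. By convexity,

$$\Delta(\varphi)\le2n\mu\cdot\frac nN=\frac{2}{nN}.$$

Use the second score with this $\varphi$, and let $\widetilde W(s)=V(s)+\varphi s$. By (6), the left side of (12) is at most

$$\Delta(\varphi)-\Delta(\hat\theta)+\mathbb ER\le\frac{\gamma+11/n}N.\qquad∎$$

### B. Selecting a Rule

A *pair* consists of a rule and a target $j\in\{1,\dots,2n\}$. Let $P$ be the number of pairs, and arrange them in a cycle. Set

$$\tau_j=B^{-2}(nP)^{j-2n},$$

where the integer $B\ge nP$ is so large that $2(1-\frac1{2n})^{B-1}<\tau_1$.

A mode is a pair together with a counter $k\in\{0,\dots,B-1\}$. Thus $L=PB$ depends only on $n$, and $Nh=o(1)$.

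In each period, TMG uses the price map of the current rule and computes its score $Y$. With $\rho=N^{-3}$, at most one of the following events then occurs.

- With probability $\rho Y$, the counter increases by one. If it would reach $B$, the controller *exits* to the next pair, with counter $0$.
- With probability $\rho j/(nN)$, the counter decreases by one, unless it is $0$.
- With probability $\rho\tau_j/N$, the controller exits to the next pair, with counter $0$.

*Proof of Theorem 3.* Fix an instance. By flow balance around the cycle, all pairs have the same exit rate. Denote it by $\rho\chi/N$.

Call a pair *good* if it consists of the rule from Lemma 4 and the target $j^\star=\lceil n\gamma\rceil+12\le2n$. Let $E_k$ be the event that the controller is in the good pair with counter $k$, and put

$$\pi_k=\langle\mathbf 1_{E_k}\rangle,\qquad x_k=N\langle Y\mathbf 1_{E_k}\rangle.$$

Apply (4) to $\mathbf 1_{E_k}\widetilde W(s_t)$, and use (12). Rounding contributes an error of at most $4h$, and mode changes contribute $O(\rho N)$. Both are $o(1/N)$, so

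$$x_k\le\frac{j^\star-1}{n}\,\pi_k+o(1).$$

Flow balance for the counter values above $k$ gives $(j^\star/n)\pi_{k+1}\le x_k$. Consequently,

$$x_0\le2+o(1),\qquad x_{k+1}\le\left(1-\frac1{2n}\right)x_k+o(1).$$

By the choice of $B$, we have $x_{B-1}\le\tau_1$ once $N$ and $M/N^2$ are large. Counting the exits from the good pair then gives

$$\chi\le x_{B-1}+\tau_{j^\star}\le2\tau_{j^\star}\le2/B^2.$$

A pair with target $j>j^\star$ is therefore occupied for a fraction of time at most $\chi/\tau_j\le2/(nP)$. All such pairs together occupy a fraction of at most $2/n$.

Now apply (4) to the counter. The rate of the first event is at most the rate of the second plus $B$ times the total exit rate. Writing $j_t$ for the current target, we obtain

$$N\langle Y\rangle\le\frac{\langle j_t\rangle}{n}+PB\chi\le\frac{j^\star}n+\frac4n+\frac{2P}B\le\gamma+\frac{19}n.$$

Finally, average (11) over the rules in use. Rounding and mode changes again contribute $o(1/N)$, so

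$$N(J-J^\circ)\le N\langle Y\rangle+o(1).$$

Since $\gamma=N(J^\star-J^\circ)$, it follows that $N(J-J^\star)\le19/n+o(1)$, uniformly over instances. Choose $n>19/\varepsilon$, and then choose $C_\varepsilon$ large enough. ∎
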